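# Bellman Trajectories and Bounded-Regret Stationary Control in Multichain Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gain-bias pair describes the finite-horizon values of a nominal Markov decision process up to a bounded error. In multichain robust models with curved ambiguity sets, the vector Bellman system may have no solution, and a solution may miss these values by a power of the horizon. We show that a replacement always exists when the ambiguity sets are definable in an o-minimal structure. This class contains KL, $\chi^2$, Hellinger, $\ell_q$ and Wasserstein balls of every radius. Our main theorem states that every definable nonexpansive map on a finite-dimensional normed space has a non-oscillating approximate trajectory with summable defect. It extends Kohlberg's invariant half-line theorem from piecewise affine maps to all o-minimal structures. As a consequence, one deterministic stationary controller is within a constant of the optimal worst-case total reward, at every horizon and from every state. Blackwell-optimal controllers can fail this property, and without definability every controller can fail it. For KL balls, we also show that the $N$-stage value is within $O(\sqrt{N\log N})$ of $N$ times the gain, for any number of states, and that this order is attained.

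## 1 Introduction

Robust Markov decision processes (MDPs) evaluate a controller against the worst transition probabilities in a prescribed ambiguity set [3, 4]. When a system runs for a long and unknown time, the usual criterion is the average reward. In a nominal MDP, this choice has a strong justification. The optimal $N$-stage reward equals $Ng^\star+O(1)$, where $g^\star$ is the optimal gain vector, and a stationary average-optimal controller loses only a constant against a controller that knows $N$ [2, 18]. Polytopic ambiguity preserves this picture, because the Bellman operator $T$ is piecewise affine and has an invariant half-line $t\mapsto h+tg^\star$ [6].

Curved ambiguity sets behave differently. The gain and a stationary average-optimal controller still exist [5], and Wang and Atia [1] characterize when a finite gain-bias pair exists. They show that such a pair is a half-line along which the one-step defect of $T$ tends to zero. Their work also exposes two obstructions. The defect need not be summable, so the half-line can miss the $N$-stage value by a power of $N$ [1, Proposition G.3]. Moreover, a three-state model with a single KL ball has no gain-bias pair at all [1, Example 4].

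For general definable operators, the available result is $T^N0=Ng^\star+o(N)$ [8]. It leaves the unbounded transient undescribed, and it only guarantees that a stationary controller loses $o(N)$. This raises the question: *what replaces the gain-bias half-line for curved ambiguity, and can a stationary controller still be optimal up to a constant?* We answer both parts, without assumptions on chain structure or Bellman solvability.

**A Bellman trajectory for every definable model.** We construct a curve $\phi$ with $\sum_N\|T\phi(N)-\phi(N+1)\|<\infty$ along which every definable quantity is eventually monotone. Every orbit of $T$ equals $\phi(N)+O(1)$. The theorem holds for any norm and any o-minimal structure (Section 3).

**A stationary controller with bounded regret.** One controller is eventually greedy along $\phi$, and its total regret is bounded over all horizons. Discounting does not always find it: the unique Blackwell-optimal controller can have regret of order $\sqrt N$. Without definability, every controller can have regret of that order along a subsequence (Section 4).

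**Sharp transients for KL ambiguity.** For KL balls of arbitrary radii, $T^N0-Ng^\star$ lies between $-O(\sqrt{N\log N})$ and $O(1)$. The lower bound improves to $-O(\log N)$ outside an explicit finite set of radii. We also prove the order $\sqrt{N\log N}$ that Wang and Atia observed numerically in their example, and find its constant (Section 5).

*Roadmap.* Section 2 fixes the model. Sections 3–5 state the results and explain the arguments. The appendices discuss related work and complete the proofs.

## 2 Problem Formulation and Preliminaries

We use the model of [1]. The state space is $S=\{1,\ldots,n\}$ and the action sets $A(i)$ are finite. After the controller chooses $a$ at state $i$, it receives $r_{ia}$, and nature chooses a row from a nonempty compact set $\mathcal U_{ia}\subseteq\Delta(S)$. Write $\Pi_D\subseteq\Pi_S$ for the deterministic and randomized stationary controllers.

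**Dynamic programming operators.** For $\pi\in\Pi_S$, let
$$
(Tx)_i=\max_{a}\Big\{r_{ia}+\min_{p\in\mathcal U_{ia}}p^\top x\Big\},\qquad
(T^\pi x)_i=\sum_a\pi(a\mid i)\Big\{r_{ia}+\min_{p\in\mathcal U_{ia}}p^\top x\Big\}.
$$
Both maps are monotone, commute with adding constants, and are nonexpansive in the supremum norm. With history-dependent strategies allowed, $T^N0$ is the optimal worst-case $N$-stage reward and $(T^\pi)^N0$ is the worst-case $N$-stage reward of $\pi$ [1, Lemma C.1]. The optimal gain is $g^\star=\lim_N T^N0/N$.

**Regret.** We define
$$
\operatorname{Reg}_N(\pi):=T^N0-(T^\pi)^N0\ \ge 0 .
$$
The benchmark knows $N$. For a history-dependent controller, regret is defined in the same way from its worst-case $N$-stage reward. A stationary controller is average-optimal exactly when its regret is $o(N)$.

**Defects.** The *defect* of a curve $\psi$ at time $t$ is $\|T\psi(t)-\psi(t+1)\|$. For any nonexpansive $T$, induction gives
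$$
\|T^Ny-\psi(N)\|\le\|T^{N_0}y-\psi(N_0)\|+\sum_{j=N_0}^{N-1}\|T\psi(j)-\psi(j+1)\|. \tag{1}
$$

**Definability.** Fix an o-minimal structure on the real field [9]. This is a family of subsets of the spaces $\mathbb R^m$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections, and whose members in $\mathbb R$ are finite unions of points and intervals. Its members, and maps whose graphs are members, are called *definable*.

A model is definable if all its row sets are. Then $T$ and $T^\pi$ are definable. The structure generated by the exponential function is o-minimal [10] and contains every ambiguity set named in the abstract.

**Hardy curves.** A function $y:[t_0,\infty)\to\mathbb R^m$ is *non-oscillating* if, for every definable set, $y(t)$ is eventually inside it or eventually outside it.

A *Hardy curve* is a curve $\phi(t)=\Phi(y(t))$, where $\Phi$ is definable and $y$ is a non-oscillating $C^1$ solution of a definable differential equation $y'=V(y)$, having $t$ as one of its coordinates. Every definable function of $(t,\phi(t),\phi'(t))$ is then eventually $C^1$ and monotone (Appendix B). Half-lines are the simplest examples.

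## 3 Non-oscillating Bellman trajectories

An exact orbit has zero defect, but it may oscillate, and its greedy actions may switch forever. A half-line does not oscillate, but its defects may have an infinite sum. The next theorem gives a curve with both desired properties.

**Theorem 3.1 (Bellman trajectory).** *Let $T:\mathbb R^n\to\mathbb R^n$ be definable in an o-minimal structure and nonexpansive for some norm. There is a Hardy curve $\phi$, generated by a differential equation in dimension at most $n+1$, whose defect tends to zero and satisfies*
$$
\sum_{N\ge N_0}\|T\phi(N)-\phi(N+1)\|<\infty .
$$
*Consequently, $T^Ny=\phi(N)+O(1)$ for every $y\in\mathbb R^n$.*

*Proof sketch.* We work with a solution of $x'=Tx-x$ and seek a Hardy curve with integrable residual. Appendix C gives the full proof.

*1. An axis.* Choose a definable set of least dimension that approximates $x(t)$ as well as every non-oscillating curve does. It can be taken to be a graph, so $x=(z,\xi(z)+u)$. Minimality forces $z$ to be non-oscillating, and makes $u$ negligible compared with the distance from $z$ to any definable singular set.

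*2. A radial equation.* For each $z$ and each radius $\alpha$, Brouwer's theorem gives a displacement $\alpha\omega$, with $|\omega|\le1$, at which the normal velocity vanishes or points radially outward. Following these displacements gives a definable equation for $(z,\alpha)$. Adding one scalar coordinate in this way cannot create oscillation.

*3. The residual.* The only residual is $\alpha\omega'$, and $\omega$ has finite variation by o-minimality. If $\alpha$ stays bounded, the residual is integrable. If outward motion sends $\alpha$ to infinity, the new curve approximates $x$ within $o(\alpha)$ while lying at distance of order $\alpha$ from the axis. This contradicts the choice of the axis. A rescaled version of the equation handles the discontinuities of $\omega$. ∎

**Remark 1 (Relation to the vector Bellman system).** In a definable robust MDP, each coordinate of $\phi(t)-tg^\star$ is eventually monotone. Hence each coordinate of $T^N0-Ng^\star$ is bounded or tends to $\pm\infty$. If all are bounded, then $\phi(t)-tg^\star$ has a finite limit $h$, and $(g^\star,h)$ solves the vector Bellman system by [1, Lemma E.1]. In general, the curve $\phi(t)-tg^\star$ takes the place of the bias.

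**Remark 2 (Other operators).** Theorem 3.1 uses neither monotonicity nor $(s,a)$-rectangularity. It also applies to definable $s$-rectangular, risk-sensitive and entropy-regularized Bellman operators, and to Shapley operators of finite stochastic games.

## 4 Stationary controllers with bounded regret

**Theorem 4.1 (Bounded regret at all horizons).** *In every definable robust MDP, the following hold.*

1. *There are $\pi^\circ\in\Pi_D$ and $K<\infty$ such that $\|\operatorname{Reg}_N(\pi^\circ)\|_\infty\le K$ for all $N$.*
2. *For every $\pi\in\Pi_S$ and $i\in S$, the sequence $\operatorname{Reg}_N(\pi)_i$ is bounded or tends to infinity.*
3. *For all sufficiently large $N$, every minimizer of $\|\operatorname{Reg}_N(\pi)\|_\infty$ over $\Pi_D$ has bounded regret over all horizons.*

*Proof.* Take $\phi$ from Theorem 3.1. The finitely many definable sets $\{x:T^\pi x=Tx\}$, $\pi\in\Pi_D$, cover $\mathbb R^n$. Since $\phi$ is non-oscillating, it eventually stays in one of them, say that of $\pi^\circ$. Then $\phi$ has summable defect for both $T$ and $T^{\pi^\circ}$. By (1), both $T^N0$ and $(T^{\pi^\circ})^N0$ equal $\phi(N)+O(1)$. This proves part 1.

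For part 2, apply Theorem 3.1 to $(x,y)\mapsto(Tx,T^\pi y)$ on $\mathbb R^{2n}$. It shows that $\operatorname{Reg}_N(\pi)_i$ is an eventually monotone function plus a bounded term.

By part 2, each of the finitely many deterministic controllers with unbounded regret eventually has $\|\operatorname{Reg}_N(\pi)\|_\infty>K$. This proves part 3. ∎

A controller is *Blackwell-optimal* if it is discount-optimal for all discount factors sufficiently close to one. Such controllers exist in definable models [5], and in nominal models they have bounded regret. The next result shows that they do not yield Theorem 4.1, and that definability cannot be dropped.

**Proposition 4.2 (Two separations).**

1. *There is a model with convex semialgebraic row sets whose unique Blackwell-optimal controller has regret $\tfrac15\sqrt N+O(\log N)$ at one state.*
2. *There are a model with compact convex row sets, a state, and $c>0$ such that every randomized history-dependent controller has regret at least $c\sqrt N$ at that state for infinitely many $N$.*

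Appendix D gives both constructions.

## 5 Sharp transients for KL ambiguity

Let $\mathcal U_{ia}=\{p:D_{\rm KL}(p\|p^0_{ia})\le\rho_{ia}\}$ with $0\le\rho_{ia}<\infty$. The support-gap condition of [1] covers radii that are too small to delete a transition. We allow all radii. Call $\rho_{ia}$ *critical* if $\rho_{ia}=-\log p^0_{ia}(C)$ for some $C\subseteq S$ with $0<p^0_{ia}(C)<1$.

**Theorem 5.1 (KL transients).**

1. *For every such model there is $K<\infty$ such that, for all $i$ and $N\ge2$,*
$$-K\sqrt{N\log N}\le (T^N0)_i-Ng^\star_i\le K .$$
2. *If no radius is critical, the lower bound improves to $-K\log N$.*
3. *In the three-state model of [1, Example 4], $g^\star=0$ and the value at the uncertain state is $-(1+o(1))\sqrt{N\log N/6}$.*

*Proof sketch.* Theorem 4.1 reduces the problem to one stationary controller. Decompose the state space into maximal communicating sets in which nature can remain. Nature can leave such a set through any single nominal exit, and this gives the upper bound.

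A row that leaks mass $v$ lies within $O(\sqrt{v\log(e/v)})$ of a row that does not leak. A potential of size $Y$ that penalizes leakage therefore leaves an error $O(\log Y/Y)$ per stage. Balancing $Y$ against $N\log Y/Y$ gives the lower bound. Appendix E gives the details. ∎

In particular, the gain estimate $T^N0/N$ used by the planner of [1] has error $O(\sqrt{\log N/N})$ in every KL model, whether or not its Bellman system is solvable.

## 6 Conclusion

Every definable robust MDP has a non-oscillating Bellman trajectory that describes its finite-horizon values up to a constant. This trajectory yields a deterministic stationary controller with bounded regret at all horizons, and that controller in turn gives the sharp order of the transient under KL ambiguity. **Limitations.** The constants depend on the instance, the construction of $\phi$ is not effective, and the selection rule in Theorem 4.1 enumerates controllers. We do not describe the bounded remainder $T^N0-\phi(N)$.

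## References

1. Y. Wang and G. Atia. Vector Bellman theory for multichain robust average-reward Markov decision processes. arXiv:2609.28792, 2026.
2. M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
3. G. Iyengar. Robust dynamic programming. *Math. Oper. Res.* 30, 2005.
4. A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.* 53, 2005.
5. J. Grand-Clément, M. Petrik and N. Vieille. Beyond discounted returns: robust Markov decision processes with average and Blackwell optimality. arXiv:2312.03618.
6. E. Kohlberg. Invariant half-lines of nonexpansive piecewise-linear transformations. *Math. Oper. Res.* 5, 1980.
7. T. Bewley and E. Kohlberg. The asymptotic solution of a recursion equation occurring in stochastic games. *Math. Oper. Res.* 1, 1976.
8. J. Bolte, S. Gaubert and G. Vigeral. Definable zero-sum stochastic games. *Math. Oper. Res.* 40, 2015.
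9. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
10. A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
11. W. Pawłucki. Lipschitz cell decomposition in o-minimal structures I. *Illinois J. Math.* 52, 2008.
12. *Non-oscillation of real analytic gradient trajectories*. arXiv:2612.21513, 2026.
13. *Non-oscillation of gradient trajectories for definable potentials*. arXiv:2612.33902, 2026.
14. M. Rosenlicht. Hardy fields. *J. Math. Anal. Appl.* 93, 1983.
15. J. Bather. Optimal decision procedures for finite Markov chains, Parts II and III. *Adv. Appl. Probab.* 5, 1973.
16. L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.
17. G. Vigeral. A zero-sum stochastic game with compact action sets and no asymptotic value. *Dyn. Games Appl.* 3, 2013.
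18. B. W. Brown. On the iterative method of dynamic programming on a finite space discrete time Markov process. *Ann. Math. Statist.* 36, 1965.
19. A. Neyman. Stochastic games and nonexpansive maps. In *Stochastic Games and Applications*, Kluwer, 2003.

---

**Appendix organization.** Appendix A discusses related work, and Appendix B collects the facts about definability. Appendices C, D and E prove Theorem 3.1, Proposition 4.2 and Theorem 5.1.

## A Related work

**Orbits of nonexpansive maps.** Kohlberg [6] obtains an exact invariant half-line for piecewise affine maps. Bewley and Kohlberg [7] approximate the $N$-stage value of a finite stochastic game by a series in fractional powers of $N$, with error $O(\log N)$. The method of comparing an orbit with an approximate solution of its recursion appears there. Bolte, Gaubert and Vigeral [8, Theorem 3], building on Neyman [19], prove that $T^N0/N$ converges in every o-minimal structure, with a polynomial rate in polynomially bounded structures. Theorem 3.1 gives a bounded error in every structure. By Theorem 5.1(3), a series in fractional powers cannot do this for KL balls.

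**Robust average reward.** Grand-Clément, Petrik and Vieille [5] prove stationary average optimality for compact row sets, and use definability to obtain Blackwell optimality. Our starting point is the reading of a Bellman solution as a half-line with vanishing defect, due to Wang and Atia [1]. The use of oscillating data in Proposition 4.2(2) follows the idea of counterexamples in [5, 17]. The decomposition in Appendix E is that of Bather [15] and de Alfaro [16].

**Non-oscillation.** Lemma B.1 is a form of the classical argument that adjoins a solution of a scalar differential equation to a Hardy field [14]. Recent work proves non-oscillation for gradient trajectories [12, 13]. From [12, Section 3] we take the idea of describing a curve by a definable graph and a normal displacement that is small relative to all exceptional sets. Our flows are not gradient flows, and their trajectories can oscillate. We choose the graph by a different minimality property and use a radial equation to construct a nearby non-oscillating curve.

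## B Preliminaries on definable sets and curves

We write $|\cdot|$ and $\operatorname{dist}$ for Euclidean norm and distance, with $\operatorname{dist}(\cdot,\varnothing)=\infty$. A sign is one of $-,0,+$. We use the following standard facts [9, Chapters 3, 4, 6 and 7].

**(D1)** Sets described by first-order formulas in definable data are definable. A definable family of nonempty sets has a definable selection.

**(D2)** Given finitely many definable sets and functions on $\mathbb R^{m+1}$, there is a finite partition into cells, compatible with the sets, such that on each cell the functions are restrictions of definable $C^1$ functions on a neighborhood. The cells project onto a partition of $\mathbb R^m$ into cells. Over each projected cell, they are the graphs of finitely many ordered definable $C^1$ functions and the bands that these graphs delimit.

**(D3)** A nonempty definable $A$ satisfies $\dim(\bar A\setminus A)<\dim A$, and its boundary is nowhere dense. A definable subset of $\mathbb R^k$ is nowhere dense exactly when its dimension is less than $k$.

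**(D4)** Every definable set is a finite union of sets each of which, after a permutation of coordinates, is the graph of a definable $C^1$ map with bounded derivative over an open subset of some $\mathbb R^k$, $k\ge0$. This is a weak form of the decomposition in [11].

A definable image of a non-oscillating function is non-oscillating. A non-oscillating scalar function has an eventual sign and a limit in $[-\infty,\infty]$.

If a non-oscillating $y$ solves a definable equation $y'=V(y)$ and $h$ is definable, then $y$ eventually stays in one cell given by (D2). Thus $h(y)$ is eventually $C^1$, and its derivative is again a definable function of $y$. That derivative has an eventual sign, which proves the monotonicity asserted in Section 2.

**Lemma B.1 (Adding one coordinate).** *Let $(y,\zeta)$ be a $C^1$ solution of $(y,\zeta)'=V(y,\zeta)$ on $[t_0,\infty)$, in a definable open set $\Omega\subseteq\mathbb R^m\times\mathbb R$. Suppose $V$ is definable, continuous, and locally Lipschitz in $\zeta$, locally uniformly in $y$. If $y$ is non-oscillating, so is $(y,\zeta)$.*

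*Proof.* Given a definable set, take a cell decomposition compatible with it and with $\Omega$. Eventually $y$ stays in one projected cell. It suffices to show that $\delta:=\zeta-h(y)$ has an eventual sign for each function $h$ whose graph is a cell over it.

If this graph is disjoint from $\Omega$, then $\delta$ never vanishes. Otherwise write $V=(V_1,V_2)$ and put
$$\chi(y):=V_2(y,h(y))-\nabla h(y)^\top V_1(y,h(y)).$$
The function $\chi(y(t))$ has an eventual sign, and it equals $\delta'$ at every zero of $\delta$. If the sign is nonzero, $\delta$ has at most one late zero. If the sign is zero, then $|\delta'|\le K|\delta|$ near each late zero, for a local constant $K$. By Gronwall's inequality, the set of late zeros is both open and closed. ∎

## C Proof of Theorem 3.1: existence of a Bellman trajectory

### C.1 Reduction to continuous time

Put $F:=T-I$, and let $x(t)$ solve $x'=F(x)$ with $x(0)=0$. The solution is global because $F$ is Lipschitz.

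For $0\le\epsilon\le1$, the map $I+\epsilon F=(1-\epsilon)I+\epsilon T$ is nonexpansive. Hence, for any $C^1$ curve $\psi$, the upper right derivative of $\|\psi-x\|$ is at most $\|\psi'-F(\psi)\|$. Integrating gives
$$
\|\psi(t)-x(t)\|\le\|\psi(t_0)-x(t_0)\|+\int_{t_0}^t\|\psi'-F(\psi)\| . \tag{2}
$$

**Proposition C.1.** *There is a Hardy curve $\phi$, generated in dimension at most $n+1$, with $\int^\infty|\phi'-F(\phi)|<\infty$.*

*Proof of Theorem 3.1 from Proposition C.1.* Put $e:=\phi'-F(\phi)$. The function $|e|$ is integrable and eventually monotone, so $e\to0$ and $\sum_N|e(N)|<\infty$.

Applying (2) to time shifts of $x$ shows that $\|x'\|=\|F(x)\|$ is nonincreasing. Also $\phi-x$ is bounded, by (2). Hence $F(\phi)$ and $\phi'$ are bounded. The coordinates of $\phi'$ are eventually monotone, so $\phi'$ has finite variation on a tail. Finally,
$$
T\phi(t)-\phi(t+1)=-e(t)+\int_t^{t+1}\big(\phi'(t)-\phi'(\tau)\big)\,d\tau .
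$$
The integral is bounded by the variation of $\phi'$ on $[t,t+1]$. Thus the defect tends to zero and is summable over the integers. Inequality (1) gives the last assertion. ∎

The rest of this appendix proves Proposition C.1.

### C.2 An axis for the trajectory

Call a function $\beta\ge1$ a *gauge* if there is a function $\psi$ such that $(\psi,\beta)$ is non-oscillating and $|x-\psi|=O(\beta)$.

Given a curve $z$ in $\mathbb R^k$, call a function $s\ge0$ *small* if $s(t)/\operatorname{dist}(z(t),Z)\to0$ for every nowhere dense definable $Z\subseteq\mathbb R^k$. Sums and constant multiples of small functions are small.

**Lemma C.2 (Axis).** *After a permutation of coordinates, there are $0\le k\le n$, a definable open $D\subseteq\mathbb R^k$, and a definable $C^1$ map $\xi:D\to\mathbb R^{n-k}$ with derivative bounded by a constant $L$, such that for large $t$,*
$$x(t)=\big(z(t),\,\xi(z(t))+u(t)\big),\qquad z(t)\in D,$$
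*and the following hold.*

*(i) The function $1+|u|$ is small.*

*(ii) $|u|=O(\beta)$ for every gauge $\beta$.*

*Proof.* *Step 1: choose the graph.* Call a nonempty definable $Y\subseteq\mathbb R^n$ *close* if $\operatorname{dist}(x,Y)=O(\beta)$ for every gauge $\beta$. The whole space is close.

Suppose a nonempty definable $Z$ is not close, and let $(\psi,\beta)$ witness this. Then $\operatorname{dist}(\psi,Z)/\beta$ is unbounded and non-oscillating, so it tends to infinity. The same follows for $\operatorname{dist}(x,Z)/\beta$. Therefore
$$
\frac{\operatorname{dist}(x,Z)}{1+\operatorname{dist}(x,Y)}\to\infty\qquad\text{whenever $Y$ is close and $Z$ is not.} \tag{3}
$$
In particular, if a finite union is close, one of its members is close.

Take a close set $Y$ of least dimension $k$. By (D4), we may assume that it is the graph of a map $\xi$ as in the statement. Put $\delta:=1+\operatorname{dist}(x,Y)$, and choose $\hat z(t)\in D$ with $|x-(\hat z,\xi(\hat z))|\le\delta$.

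*Step 2: distance to exceptional sets.* Let $Z\subseteq\mathbb R^k$ be definable and nowhere dense, and put $Z':=\bar Z\cup\partial D$. We claim that $\operatorname{dist}(\hat z,Z')/\delta\to\infty$. This is trivial if $Z'$ is empty.

Otherwise, consider $Z^*:=\bar Y\cap(Z'\times\mathbb R^{n-k})$. It has dimension less than $k$ by (D3), so it is not close. The segment from $\hat z$ to a nearest point of $Z'$ lies in $D$, except possibly for its endpoint. Its lift to $Y$ ends at a point of $Z^*$. Hence
$$\operatorname{dist}(x,Z^*)\le\delta+(1+L)\operatorname{dist}(\hat z,Z'),$$
and (3) proves the claim.

Let $z$ be the first $k$ coordinates of $x$. Since $|z-\hat z|\le\delta$, the claim gives $\operatorname{dist}(z,Z')/\delta\to\infty$. It also shows that the segment $[\hat z,z]$ eventually lies in $D$. Thus $|u|\le(1+L)\delta$, which proves (i) and (ii). ∎

Call a definable subset of $\mathbb R^k$ *generic* if it eventually contains $z(t)$. A property holds *generically* if it holds on a generic set. Finite intersections of generic sets are generic.

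**Lemma C.3 (Generic sets).** *Let $s\ge1$ be small.*

*(i) Every definable subset of $\mathbb R^k$ is generic or has generic complement. The interior of a generic set eventually contains the closed ball of radius $s(t)$ about $z(t)$. Hence every $\tilde z$ with $|\tilde z-z|\le s$ is non-oscillating.*

*(ii) Let $h$ be definable and generically positive. The following hold uniformly over $|w-z(t)|\le s(t)$. If $h(z)$ is small, then $h(w)=h(z)+o(s)$. If $h(z)/s\to\infty$, then $h(w)/s\to\infty$.*

*Proof.* For a definable $A$, eventually $\operatorname{dist}(z,\partial A)>s$. Since $z$ is continuous and balls are connected, (i) follows.

For (ii), $h$ is $C^1$ on a generic open set. Suppose first that, for every $\eta>0$, all partial derivatives of $h$ are generically at most $\eta$ in absolute value. Then $h(w)=h(z)+o(s)$ by (i), and both assertions follow.

Otherwise there are $j$, $\eta>0$ and a generic open set $U$ on which $h$ is positive and $C^1$ with $|\partial_jh|>\eta$. Moving along the $j$th coordinate in the direction of decrease shows that $h(w)\ge\eta\operatorname{dist}(w,\partial U)$ on $U$. Then $h(z)$ is not small, so the first assertion is vacuous. The second holds because $\operatorname{dist}(w,\partial U)/s\to\infty$. ∎

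If $k=n$, then $x=z$ is non-oscillating. Adding the coordinate $t$ by Lemma B.1 proves Proposition C.1 with $\phi=x$. From now on, assume $k<n$.

Split $F=(F_1,F_2)$ according to $\mathbb R^k\times\mathbb R^{n-k}$. Define the tangential and normal velocities by
$$
f(w,v):=F_1(w,\xi(w)+v),\qquad \nu(w,v):=F_2(w,\xi(w)+v)-\xi'(w)f(w,v).
$$
Let $(\tilde z,\tilde u)$ be a $C^1$ curve with $\tilde z\in D$, $\tilde z'=f(\tilde z,\tilde u)$ and $\tilde z(t_0)=z(t_0)$. Its lift $\phi:=(\tilde z,\xi(\tilde z)+\tilde u)$ has residual
$$\phi'-F(\phi)=\big(0,\ \tilde u'-\nu(\tilde z,\tilde u)\big).$$
By (2) and equivalence of norms, there is $C_0\ge1$, depending only on $L$ and the norm, such that
$$
E(t):=|\tilde z-z|(t)+|\tilde u-u|(t)\le C_0\Big(|\tilde u-u|(t_0)+\int_{t_0}^t|\tilde u'-\nu(\tilde z,\tilde u)|\Big) \tag{4}
$$
whenever the segment $[z(t),\tilde z(t)]$ lies in $D$.

### C.3 The radial equation

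A *scale* is a definable $C^1$ function $R\ge1$ on a generic open subset of $D$ such that $R(z(t))$ is small. The constant $1$ is a scale.

Fix a scale $R$. For $w$ in its domain and $\alpha>0$, define a continuous map on the closed Euclidean unit ball of $\mathbb R^{n-k}$ by
$$
W(\omega):=\nu(w,\alpha\omega)-\alpha\,\big(\nabla\log R(w)^\top f(w,\alpha\omega)\big)\,\omega .
$$
Apply Brouwer's theorem to the map that sends $\omega$ to the projection of $\omega+W(\omega)$ onto the ball. At a fixed point,
$$
W(\omega)=\theta\omega,\qquad\theta\ge0,\qquad\theta>0\ \Rightarrow\ |\omega|=1 .
$$
By (D1), choose such $\omega=\omega(w,\alpha)$ and $\theta=\theta(w,\alpha)$ definably. The *radial equation of $R$* is
$$
\tilde z'=f(\tilde z,\alpha\omega),\qquad
\alpha'=\alpha\,\nabla\log R(\tilde z)^\top f(\tilde z,\alpha\omega)+\theta , \tag{5}
$$
with $\omega$ and $\theta$ evaluated at $(\tilde z,\alpha)$. Along a solution, $\nu(\tilde z,\alpha\omega)=\alpha'\omega$. Wherever $\omega$ is $C^1$, the choice $\tilde u:=\alpha\omega$ therefore gives
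$$
\tilde u'-\nu(\tilde z,\tilde u)=\alpha\,\omega',\qquad
\Big(\frac{\alpha}{R(\tilde z)}\Big)'=\frac{\theta}{R(\tilde z)}\ge0 . \tag{6}
$$

Apply (D2) first to obtain smoothness, and then again to fix signs and ranges. This gives a generic open set $U$ and continuous definable *levels*
$$0=\ell_0<\ell_1<\dots<\ell_m<\ell_{m+1}=\infty$$
on $U$. On each *band* $\{(w,\alpha):w\in U,\ \ell_i(w)<\alpha<\ell_{i+1}(w)\}$, the following hold.

- The functions $\omega$ and $\theta$ and the vector field (5) are $C^1$.
- The function $\theta$ has constant sign, as do the derivatives of $\alpha$ and of each $\omega_j$ along (5).
- Each $\omega_j$ takes values in an interval of length $1/(2nC_0)$.

Along a solution that stays in one band, $\alpha$ and every $\omega_j$ are monotone. Hence
$$
\int_{t_0}^t|\omega'|\le\frac1{2C_0},\qquad
\int_{t_0}^t\alpha|\omega'|\le\frac{\max\{\alpha(t_0),\alpha(t)\}}{2C_0}. \tag{7}
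$$
These properties persist when $U$ is replaced by a smaller generic open set.

**Lemma C.4 (Radial solutions).** *Let $Q$ be a scale such that $\ell_i<Q<\ell_{i+1}$ generically and*
$$s:=Q(z)+|u|=o(\ell_{i+1}(z)).$$
*Assume one of the following.*

*(a) $Q$ is a constant multiple of $R$.*

*(b) $R\equiv1$, and generically $\theta>|\nabla Q(w)^\top f(w,\alpha\omega)|$ at $\alpha=Q(w)$.*

*Then either the conclusion of Proposition C.1 holds, or (b) fails and $1+|u|=o(Q(z))$.*

*Proof.* Shrink $U$ so that the generic assumptions hold on it. A solution that starts on the graph of $Q$ satisfies $\alpha\ge Q(\tilde z)$ while it stays in the band. In case (a), this follows from (6). In case (b), it holds because $(\alpha-Q(\tilde z))'>0$ on the graph.

Since $\theta$ has constant sign, such a solution also satisfies the alternative
$$
|\omega|\equiv1,\qquad\text{or}\qquad \theta\equiv0\ \text{ and }\ \alpha\equiv Q(\tilde z). \tag{8}
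$$
Indeed, if $\theta\equiv0$, then (b) fails, so (a) holds and (6) makes $\alpha/R(\tilde z)$ constant.

*Step 1: a trapping region.* The function $s\ge1$ is continuous and small. Let $B_t$ be the closed ball of radius $20C_0s(t)$ about $z(t)$. By Lemma C.3, for all large $t$,
$$
B_t\subseteq U,\qquad Q\le2s(t)\ \text{ on }B_t,\qquad \ell_{i+1}>20C_0s(t)\ \text{ on }B_t. \tag{9}
$$
Choose $t_0$ so that (9) holds from $t_0$ on and
$$s(t_0)\le2s(t)\qquad\text{for all }t\ge t_0. \tag{10}$$
Such a time exists: take one at which $s$ is within a factor two of its infimum over a tail.

Start (5) at $(z(t_0),Q(z(t_0)))$. Then $\alpha(t_0)$ and $|\tilde u-u|(t_0)$ are both at most $s(t_0)$. While the solution is in the band and $\tilde z(t)\in B_t$, relations (4), (6), (7) and (10) give
$$
E\le C_0s(t_0)+\tfrac12\max\{\alpha(t_0),\alpha\}\le3C_0s+\tfrac12\alpha .
$$
If $|\omega|=1$, then $\alpha=|\tilde u|\le|u|+E$. If $\alpha=Q(\tilde z)$, then $\alpha\le2s$. So (8) gives $\alpha\le2s+E$ in both cases, and therefore
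$$E\le8C_0s,\qquad\alpha\le10C_0s .$$
Thus $\tilde z(t)$ never reaches $\partial B_t$. On a bounded time interval, the solution stays in the union of the sets
$$\{(w,\alpha):w\in B_t,\ Q(w)\le\alpha\le10C_0s(t)\}.$$
By (9), this union lies in a compact subset of the band. Hence the solution exists, and stays in the band, for all $t\ge t_0$.

*Step 2: non-oscillation.* By Lemma C.3(i), $\tilde z$ is non-oscillating. Put
$$\beta(t):=1+\int_{t_0}^t\alpha|\omega'| .$$
Its derivative is a continuous definable function of $(\tilde z,\alpha)$. Three applications of Lemma B.1 show that $(\tilde z,\alpha,t,\beta)$ is non-oscillating.

The lift $\phi$ is therefore a Hardy curve, generated by $(\tilde z,\alpha,t)$ in dimension $k+2\le n+1$. By (4) and (6), $E=O(\beta)$, so $\beta$ is a gauge.

*Step 3: minimality of the axis.* If $\alpha$ is bounded, (6) and (7) show that $\phi$ has integrable residual. This is the conclusion of Proposition C.1.

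Otherwise $\alpha$ increases to infinity. For $t\ge t_1\ge t_0$,
$$\beta(t)\le\beta(t_1)+\alpha(t)\int_{t_1}^\infty|\omega'| ,$$
so $\beta=o(\alpha)$ by (7). Lemma C.2(ii) now gives $1+|u|=o(\alpha)$. Hence $\alpha|\omega|\le|u|+E=o(\alpha)$, which excludes $|\omega|\equiv1$.

By (8), $\theta\equiv0$, so (b) fails, and $\alpha=Q(\tilde z)\le2s$. Thus $1+|u|=o(Q(z)+|u|)$, which means $1+|u|=o(Q(z))$. ∎

### C.4 Completion of the proof

*Proof of Proposition C.1.* Suppose the conclusion fails.

*Step 1: every upper scale is strict.* We show that, for every scale $R$,
$$
|u|=O(R(z))\quad\Longrightarrow\quad 1+|u|=o(R(z)). \tag{11}
$$
Take the radial equation of $R$ and its levels. Each ratio $\ell_j(z)/R(z)$ has a limit in $[0,\infty]$. Let $i$ be the last index with a finite limit, and let $M\ge1$ exceed that limit.

The scale $Q:=MR$ lies generically between $\ell_i$ and $\ell_{i+1}$. If $|u|=O(R(z))$, then $Q(z)+|u|=o(\ell_{i+1}(z))$. Lemma C.4(a) gives (11).

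*Step 2: choose a band.* Now take the radial equation of $R\equiv1$ and its levels. Let $i$ be the last index for which $\ell_i(z)/(1+|u|)$ does not tend to infinity. It exists because $\ell_0=0$. Put $Q:=1+\ell_i$. Then
$$
Q(z)=O(1+|u|)\quad\text{along some sequence }t_j\to\infty . \tag{12}
$$
For each nowhere dense definable $Z$, the ratio $Q(z)/\operatorname{dist}(z,Z)$ has a limit, since $z$ is non-oscillating. This limit is zero by (12) and Lemma C.2(i). Hence $Q$ is a scale.

By the choice of $i$, we have $1+|u|=o(\ell_{i+1}(z))$. The same limit argument gives $Q(z)=o(\ell_{i+1}(z))$. So $Q$ satisfies the standing hypotheses of Lemma C.4.

Condition (b) of that lemma would give the conclusion of Proposition C.1, so (b) fails. By Lemma C.3(i), generically
$$
\theta\le|\nabla Q(w)^\top f(w,\alpha\omega)|\qquad\text{at }\alpha=Q(w). \tag{13}
$$

*Step 3: move along the graph of $Q$.* Put $\bar\omega(w):=\omega(w,Q(w))$, and consider
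$$
\tilde z'=f\big(\tilde z,Q(\tilde z)\bar\omega(\tilde z)\big),\qquad \alpha:=Q(\tilde z),\qquad\tilde u:=\alpha\,\bar\omega(\tilde z).
$$
Shrink $U$ so that the graph of $Q$ lies in the band, (13) holds, and the derivatives of $Q$ and of each $\bar\omega_j$ along this $C^1$ field have constant signs. Then $\alpha$ is monotone and (7) holds for $\bar\omega$.

Since $R\equiv1$, we have $\nu(\tilde z,\tilde u)=\theta\bar\omega$, and (13) says $\theta\le|\alpha'|$. Hence
$$|\tilde u'-\nu(\tilde z,\tilde u)|\le2|\alpha'|+\alpha|\bar\omega'| .$$
Define $s$ and $B_t$ as in Lemma C.4, choose $t_0$ satisfying (9) and (10), and start at $z(t_0)$. While $\tilde z(t)\in B_t$, both $\alpha(t_0)$ and $\alpha(t)$ are at most $2s(t)$. So (4) gives
$$
E\le C_0s(t_0)+\big(2C_0+\tfrac12\big)\max\{\alpha(t_0),\alpha\}\le7C_0s .
$$
The solution therefore stays in $B_t$ and is global.

Since $t_0$ is fixed and $\alpha\ge1$, the first inequality also gives $E=O(\alpha)$. Hence $|u|\le\alpha+E=O(\alpha)$. By Lemma C.3(ii), $\alpha=Q(z)+o(Q(z)+|u|)$. It follows that $|u|=O(Q(z))$.

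Now (11) gives $1+|u|=o(Q(z))$, which contradicts (12). ∎

## D Proof of Proposition 4.2: two separations

**A three-state component.** Let $H:[b_0,\infty)\to(0,\infty)$ be convex, decreasing and $C^1$, with $b_0>0$ and $H(b)-(b+1)H'(b)\le1$. The component has states $1,2,3$ with rewards $0,-1,c$, and state $3$ is absorbing.

States $1$ and $2$ have the same row set. It is the closed convex hull of the rows with
$$
p_2=H(b)-bH'(b),\qquad p_3=-H'(b),\qquad p_1=1-p_2-p_3\qquad(b\ge b_0).
$$
This set is semialgebraic when $H$ is.

Suppose $x_2=x_1-1$ and $d:=x_3-x_1\ge b_0$. The row with parameter $b$ gives $p^\top x=x_1-H(b)-H'(b)(d-b)$. By convexity,
$$
\min_pp^\top x=x_1-H(d). \tag{14}
$$
Hence, for large $t$, the curves $(-Y(t),-Y(t)-1,ct)$ used below have defect $|Y(t+1)-Y(t)-H(ct+Y(t))|$. Applying (1) gives two estimates.

- If $c=0$ and $H(b)=1/(2b)$, take $Y=\sqrt t$. The defect is $O(t^{-3/2})$, so $(T^N0)_1=-\sqrt N+O(1)$.
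- If $c=1$, $H=O(b^{-1/2})$ and $H'=O(b^{-3/2})$, take $Y=\int_{b_0}^tH$. The defect is $O(1/t)$, so $(T^N0)_1=-\int_{b_0}^NH+O(\log N)$.

Both models below have one decision state with two zero-reward actions. Each action leads to state $1$ of its own component.

*Proof of part 1.* Component A has $c=0$ and $H(b)=1/(2b)$. Component B has $c=1$ and $H(b)=\frac35b^{-1/2}$. Take $b_0=2$ in both. Their $N$-stage values are $-\sqrt N+O(1)$ and $-\frac65\sqrt N+O(\log N)$. Choosing B therefore has regret $\frac15\sqrt N+O(\log N)$.

At discount factor $1-\epsilon$, the value is the unique solution of $V=T((1-\epsilon)V)$. By (14), the vector $(-y,-y-1,c/\epsilon)$ solves this equation if
$$\epsilon y=(1-\epsilon)H(y+c/\epsilon),\qquad y+c/\epsilon\ge b_0 .$$
For small $\epsilon$, this gives $y\sim(2\epsilon)^{-1/2}$ in A and $y\sim\frac35\epsilon^{-1/2}$ in B. Since $\frac35<2^{-1/2}$, choosing B is strictly better for all small $\epsilon$. ∎

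*Proof of part 2.* Use $c=1$ in both components, with
$$H_\pm(b)=b^{-1/2}\big(1\pm\tfrac1{10}\sin\log b\big).$$
Differentiation gives $b^{3/2}H_\pm'\le-\frac12+\frac{3}{20}<0$ and $b^{5/2}H_\pm''\ge\frac34-\frac9{40}>0$. Both functions are therefore admissible for large $b_0$.

The two $N$-stage values differ by
$$
\tfrac15\int_{b_0}^Nb^{-1/2}\sin\log b\,db+O(\log N)=\tfrac2{25}\sqrt N\,(\sin\log N-2\cos\log N)+O(\log N).
$$
So each component is worse than the other by at least $\sqrt N/10$ for infinitely many $N$. Every controller enters one of the two with probability at least $1/2$, and its worst-case reward is the corresponding mixture of their values. ∎

## E Proof of Theorem 5.1: KL transients

KL balls are definable with the exponential function. By Theorem 4.1, $T^N0=(T^\pi)^N0+O(1)$ for some $\pi\in\Pi_D$. It therefore suffices to prove the bounds in parts 1 and 2 for $(T^\pi)^N0-Ng$ with some vector $g$, which must then equal $g^\star$.

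Drop the action index and write $J_i$ for the support of $p_i^0$. Every row of $\mathcal U_i$ is supported in $J_i$.

### E.1 End components and an auxiliary stopping problem

Put $\mathcal U_i(C):=\mathcal U_i\cap\Delta(C)$. If $p^0_i(C)>0$, let $\bar p_i:=p^0_i(\cdot\mid C)$. For $q\in\Delta(C)$,
$$
D_{\rm KL}(q\|p_i^0)=D_{\rm KL}(q\|\bar p_i)-\log p_i^0(C). \tag{15}
$$
Thus $\mathcal U_i(C)$ contains $\bar p_i$ whenever it is nonempty.

A nonempty set $C$ is an *end component* if $\mathcal U_i(C)\ne\varnothing$ for all $i\in C$ and the edges $i\to j\in J_i\cap C$ make $C$ strongly connected. The union of two intersecting end components is an end component, so the maximal ones are disjoint. Below, $C$ denotes a maximal one.

**Inside a component.** The rows $\bar p_i$ form an irreducible chain on $C$. Nature can thus travel between any two states of $C$ in bounded expected time. The discounted values of the problem with row sets $\mathcal U_i(C)$ therefore have bounded span. A vanishing-discount subsequence gives a constant $\gamma_C$ and a vector $h$ on $C$ with
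$$
\gamma_C+h_i=r_i+\min_{q\in\mathcal U_i(C)}q^\top h\qquad(i\in C). \tag{16}
$$
Set $h=0$ outside the components.

**Exits.** An *exit* of $C$ is a state $j\in J_i\setminus C$ for some $i\in C$. The row $(1-v)\bar p_i+ve_j$ has divergence $-\log p_i^0(C)+v\log v+O(v)$, so it is feasible for small $v>0$. Using this row at $i$ and the conditional rows elsewhere, nature leaves $C$ exactly through $j$ in finite expected time.

**The stopping problem.** Collapse each component to one node, and keep every other state as its own node. At a component $C$, nature may stop with payoff $\gamma_C$ or move to an exit. At any other state $i$, it moves according to a row of $\mathcal U_i$.

We claim that no nonempty set of nodes has, at each of its nodes, a move supported in the set. Otherwise fix such moves and take a recurrent class. Its states form an end component, so the class is a single component node. But every move leaves that node, a contradiction.

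By the claim and compactness, the nodes can be ordered so that every move reaches an earlier node with probability at least some $\eta_0>0$. Every strategy then stops within $n$ moves with probability at least $\eta_0^n$. The dynamic programming operators of this problem thus have a contracting iterate, and optimal stationary strategies exist.

Let $g$ be the minimal expected terminal payoff, and let $-\kappa$ be the maximal expected number of moves. View both as vectors on $S$ that are constant on components. Their optimality equations give
$$
\begin{aligned}
&g_i\le\gamma_C &&(i\in C),\\
&g_j\ge g_i,\quad\kappa_j\ge\kappa_i+1&&(i\in C,\ j\text{ an exit of }C),\\
&p^\top g\ge g_i,\quad p^\top\kappa\ge\kappa_i+1&&(i\text{ in no component},\ p\in\mathcal U_i).
\end{aligned}\tag{17}
$$

### E.2 Proof of parts 1 and 2

*Step 1: the upper bound.* Nature implements an optimal stopping strategy in the original model. This takes finite expected time. After stopping at $C$, it uses minimizing rows in (16), which give expected reward $m\gamma_C+O(1)$ over any $m$ stages. Hence $(T^\pi)^N0\le Ng+O(1)$.

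*Step 2: rows that leak.* Let $i\in C$ and $p\in\mathcal U_i$. Put $v:=p(S\setminus C)$ and $\lambda(v):=v\log(e/v)\le1$. We claim that, for a constant $K_1$,
$$
\min_{q\in\mathcal U_i(C)}\|p-q\|_1\le
\begin{cases}K_1\sqrt{\lambda(v)}&\text{always},\\ K_1\lambda(v)&\text{if $\rho_i$ is not critical.}\end{cases}\tag{18}
$$
Only $0<v\le\frac12$ needs proof, and then $p^0_i(C)<1$. Let $q:=p(\cdot\mid C)$, so that $\|p-q\|_1=2v$. With $\mathsf h$ the binary entropy, splitting the divergence over $C$ and its complement gives
$$\rho_i\ge D_{\rm KL}(p\|p_i^0)\ge(1-v)D_{\rm KL}(q\|p_i^0)-\mathsf h(v).$$
Hence $D_{\rm KL}(q\|p^0_i)\le\rho_i+\epsilon$ for some $0<\epsilon=O(\lambda(v))$.

Put $d:=\rho_i+\log p_i^0(C)\ge0$. If $d=0$, the radius is critical, and (15) with Pinsker's inequality gives $\|q-\bar p_i\|_1\le\sqrt{2\epsilon}$. If $d>0$, convexity shows that $(dq+\epsilon\bar p_i)/(d+\epsilon)$ is feasible, and this row is within $2\epsilon/d$ of $q$. This proves (18).

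*Step 3: a potential.* Let $y:=Y\kappa+h$ for a large number $Y$. Let $\mu:=\sqrt\lambda$ in part 1 and $\mu:=\lambda$ in part 2. For $i$ in a component and $p\in\mathcal U_i$, relations (16)–(18) give a constant $K_2>0$ with
$$
r_i+p^\top y-y_i\ge g_i+Yv-K_2\mu(v)\ge g_i-\eta(Y),\qquad \eta(Y):=\max_{0\le v\le1}\{K_2\mu(v)-Yv\}.
$$
At the other states, the left side is at least $Y-O(1)$, which exceeds $g_i$ for large $Y$.

By (17), every feasible row at every state satisfies $p^\top g\ge g_i$. Hence $T^\pi(y+tg)\ge y+(t+1)g-\eta(Y)\mathbf 1$ for $t\ge0$. Iterating and using nonexpansiveness gives
$$
(T^\pi)^N0\ge Ng-\big(N\eta(Y)+O(Y)\big)\mathbf 1 .
$$

*Step 4: choose $Y$.* For $\mu=\sqrt\lambda$, the maximand in $\eta(Y)$ is at most $K_2\sqrt{1+2\log Y}/Y$ when $v\le Y^{-2}$. It is at most $K_2^2(1+2\log Y)/(4Y)$ otherwise. Taking $Y=\sqrt{N\log N}$ proves part 1 for large $N$.

For $\mu=\lambda$, we have $\eta(Y)=K_2e^{-Y/K_2}$. Taking $Y=K_2\log N$ proves part 2 for large $N$. Enlarging $K$ covers the remaining horizons. ∎

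### E.3 Proof of part 3

The model has states $1,2,3$ with rewards $\frac12,-1,0$. State $2$ moves to state $1$, and state $3$ is absorbing. At state $1$, the row set is the KL ball of radius $\log\frac32$ about the uniform row. Equivalently, it consists of the rows with entropy at least $\log2$.

*Step 1: the row optimization.* Write a row as $(\frac12-\tau-v,\ \frac12+\tau,\ v)$. Its entropy is
$$\mathsf h(v)+(1-v)\,\mathsf h\Big(\frac{1/2+\tau}{1-v}\Big).$$
Since $\mathsf h(\frac12+d)=\log2-2d^2+O(d^4)$, the largest feasible $\tau$ is $(1+o(1))\sqrt{v\log(1/v)/2}$ as $v\downarrow0$. We claim that
$$
M(Y):=\max_{p\in\mathcal U_1}\{\tau-Yv\}\sim\frac{\log Y}{4Y}\qquad(Y\to\infty).
$$
Rows with $v\ge1/Y$ give a negative value. Rows with $v\le Y^{-2}$ give at most $O(\sqrt{\log Y}/Y)$. Between these ranges, the value is at most
$$(1+o(1))\sqrt{v\log Y}-Yv\le(1+o(1))\frac{\log Y}{4Y}.$$
The choice $v=\log Y/(4Y^2)$ attains this asymptotically.

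*Step 2: an approximate trajectory.* Put $Y(t):=\sqrt{t\log t/6}$ and
$$\psi(t):=\big(-Y(t),\ -1-Y(t-1),\ 0\big),\qquad \delta(t):=Y(t)-Y(t-1)\sim\frac{\log t}{12\,Y(t)} .$$
The vector $T\psi(t)-\psi(t+1)$ vanishes at states $2$ and $3$. Step 1 gives $M(Y/(1-\delta))\sim\log t/(8Y)\sim\frac32\delta$. At state $1$, therefore,
$$
(T\psi(t))_1-\psi_1(t)=\frac\delta2-(1-\delta)M\Big(\frac Y{1-\delta}\Big)=-(1+o(1))\,\delta .
$$
Also $\psi_1(t+1)-\psi_1(t)=-(1+o(1))\delta$. The defect is thus $o(\delta(t))$, and its sum up to $N$ is $o(Y(N))$.

By (1), $T^N0=\psi(N)+o(Y(N))$. Hence $g^\star=0$ and $(T^N0)_1=-(1+o(1))\sqrt{N\log N/6}$. ∎
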